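# The Optimal Cost of Linear Convergence over Trace-Norm Balls

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to logarithmic factors, how many gradient–vector products are needed to minimize a smooth and strongly convex function over a trace-norm ball. If the optimal solution lies on the boundary and has non-zero singular values $s_1,\dots,s_k$, the answer at high accuracy is $\kappa\sqrt{G/\alpha}\,\sum_i s_i^{-1/2}$. Here $\kappa$ is the condition number, $\alpha$ is the strong convexity parameter, and $G$ bounds the spectral norm of the gradient. The lower bound holds for every spectrum and every randomized algorithm. It rules out a $\sqrt\kappa$ dependence. It also shows that, without a bound on the smallest singular value, the best possible rate is $\varepsilon^{-1/4}$, already at rank two. The matching upper bound comes from the block Frank-Wolfe method of Allen-Zhu, Hazan, Hu and Li, equipped with a new subproblem solver.

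## 1 Introduction

Many low-rank learning tasks are solved through the convex program

$$\min_{X\in\mathbb R^{m\times n}}\{f(X):\|X\|_*\le1\},\tag{1.1}$$

where $\|X\|_*$ is the trace norm. Suppose $f$ is $\beta$-smooth and $\alpha$-strongly convex, and $\|\nabla f\|_2\le G$ on the feasible set. Write $\kappa=\beta/\alpha$, and let the minimizer $X^*$ have rank $k$ and smallest non-zero singular value $\sigma_{\min}$.

Frank-Wolfe (FW) methods [7, 10] suit large instances of (1.1) because they need only a few singular vectors per iteration. These are found by Lanczos-type methods, whose basic operation is *multiplying a gradient by a vector*.

Allen-Zhu, Hazan, Hu and Li [1] introduced `blockFW`, which converges in $O(\kappa\log\frac1\varepsilon)$ iterations of one $k$-SVD each. They also bounded the cost of these SVDs, and obtained a total of

$$\tilde O\Big(k\kappa\cdot\min\Big\{\sqrt{G/\varepsilon},\ \frac{\kappa\sqrt{G/\alpha}}{\sigma_{\min}}\Big\}\Big)\tag{1.2}$$

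gradient–vector products. Later methods converge linearly under quadratic growth, with or without strict complementarity [5, 8]. Their guarantees are stated in eigenvector computations.

The lower bounds we know of do not settle whether (1.2) can be improved. The classical bound for FW [10] uses a solution of high rank. Garber [9] proved that methods based on weak proximal oracles, an abstraction of the `blockFW` step, cannot be accelerated. His hard feasible set is an adversarial polytope hidden from the algorithm, so the result does not apply to (1.1). The bounds for PCA and low-rank approximation [4, 13, 14] concern one fixed matrix and do not involve $\kappa$.

> **Our Question.** How many gradient–vector products does the best algorithm for Problem (1.1) need?

Three features of (1.2) motivate this question:

- Its linearly convergent branch is quadratic in $\kappa$, whereas $\tilde O(\sqrt\kappa)$ full gradients suffice.
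- It depends polynomially on $1/\sigma_{\min}$, although the iteration count does not.
- It charges all $k$ directions at the price of the smallest one.

### 1.1 Our Results

Let $s_1\ge\dots\ge s_k>0$ be any numbers with sum 1. We show that over objectives whose minimizer has these singular values, and for $\varepsilon\le\alpha s_k^2/600$, the optimal number of products is

$$\tilde\Theta\Big(\kappa\sqrt{G/\alpha}\ \sum_{i=1}^k\frac1{\sqrt{s_i}}\Big).\tag{1.3}$$

We also determine the worst case in terms of $k$ and $\sigma_{\min}$ for all $\varepsilon\le\alpha/1200$; see Table 1. The lower bounds assume $\kappa\ge72$, $G\ge12\alpha$, and a dimension polynomially large in the parameters.

| result | # products, in units of $\kappa\sqrt{G/\alpha}$ |
|---|---|
| FW with Lanczos | $(\alpha/\varepsilon)^{3/2}$ |
| `blockFW` [1] | $\min\{k(\alpha/\varepsilon)^{1/2},\ k\kappa/\sigma_{\min}\}$ |
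| upper and lower bound, given spectrum (Corollary 5.1) | $\sum_i s_i^{-1/2}$ |
| upper and lower bound, $k\ge2$ (Corollary 5.2) | $\min\{(\alpha/\varepsilon)^{3/2},\ k^{5/4}(\alpha/\varepsilon)^{1/4},\ k/\sqrt{\sigma_{\min}}\}$ |

Table 1: Gradient–vector complexity of Problem (1.1), ignoring logarithmic factors.

**Lower Bound.** The algorithm may be randomized and may query points of any rank. Our objective hides its minimizer in an eigenspace whose dimension is about $\kappa$ times the number of hidden singular values. Nothing distinguishes the minimizer inside this eigenspace until a constant fraction of the whole space has been found. As a result, the condition number *multiplies* the cost of PCA.

The underlying random matrix is the deformed Wigner model used by Simchowitz, El Alaoui and Recht [13] for their tight PCA bound. We need a version of their bound that controls many output vectors at once and tolerates side information. We prove it directly, borrowing their ideas of Gaussian conditioning and of tracking a determinant.

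**Upper Bound.** We keep the outer loop of `blockFW` and replace its $k$-SVD by block Krylov runs [11] of decreasing width and increasing depth. This saves a factor of at least $\kappa/\sqrt{\sigma_{\min}}$ over the second branch of (1.2). A per-iteration cost of $\tilde O(k\sqrt{G/(\alpha\sigma_{\min})})$ already appears in the proof of [1, Theorem 4.7], for iterates close enough to $X^*$ that a spectral gap exists. Our analysis needs no gap. It uses deflation, as in [2], and a dichotomy between gapped and flat spectra related to the one in [3].

## 2 Preliminaries and Notation

Let $\mathcal B$ be the feasible set of (1.1). We write $\|\cdot\|_F$ and $\|\cdot\|_2$ for the Frobenius and spectral norms, $P_E$ for the orthogonal projector onto a subspace $E$, and $\oplus$ for the block-diagonal sum. The notation $\tilde O,\tilde\Theta$ hides factors polylogarithmic in the dimension and the parameters.

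Let $\mathcal F(\alpha,\beta,G)$ be the class of functions that, on $\mathcal B$, are $\alpha$-strongly convex and $\beta$-smooth in $\|\cdot\|_F$ and satisfy $\|\nabla f\|_2\le G$. Comparing gradients at $\pm uv^\top$ for unit vectors $u,v$ shows that $G\ge\alpha$.

**Definition 2.1.** *A query is a triple $(X,u,v)$, and its answer is $(\nabla f(X)v,\nabla f(X)^\top u)$. An algorithm makes adaptive, possibly randomized queries and outputs a point of $\mathcal B$.*

Our algorithm queries only feasible points. Our lower bound, for $n\times n$ matrices, allows more. The point $X$ may be any matrix, and each answer may include $f(X)$ encoded in $n^{1/25}$ bits by any rule the algorithm chooses.

**The `blockFW` Iteration.** For a matrix $A$, let $\Phi_A(V)=\langle A,V\rangle-\frac12\|V\|_F^2$. Starting from $X_1=0$, set

$$A_t=X_t-\tfrac1\alpha\nabla f(X_t),\qquad X_{t+1}=X_t+\tfrac1\kappa(V_t-X_t)\tag{2.1}$$

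for some $V_t\in\mathcal B$. Let $h_t=f(X_t)-f(X^*)$. The key observation of [1] is that $V_t$ only has to compete with $X^*$.

**Fact 2.2** ([1]). *If $\Phi_{A_t}(V_t)\ge\Phi_{A_t}(X^*)-e$ for all $t$, where $e\ge0$, then $h_{t+1}\le(1-1/\kappa)^tG+\alpha e$.*

*Proof.* The function $g(V)=\langle\nabla f(X_t),V-X_t\rangle+\frac\alpha2\|V-X_t\|_F^2$ equals $-\alpha\Phi_{A_t}(V)$ plus a constant. Strong convexity gives $g(X^*)\le-h_t$. Smoothness then gives
$$h_{t+1}\le h_t+g(V_t)/\kappa\le(1-1/\kappa)h_t+\alpha e/\kappa.$$
Finally, $h_1\le G$. ∎

## 3 A Lower Bound for Every Spectrum

This section proves the following theorem.

**Theorem 3.1.** *There are absolute constants $c,C>0$ with the following property. Let $\kappa\ge72$ and $G\ge12\alpha$. Let $s_1,\dots,s_k>0$ have sum 1, and suppose at least $r\ge1$ of them lie in $[x/2,x]$, where $x\le1$. Let $m=n\ge(k\kappa G/(\alpha x))^C$.*

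*Then there is a distribution over functions in $\mathcal F(\alpha,\beta,G)$, each having a minimizer with non-zero singular values exactly $s_1,\dots,s_k$, on which every algorithm that makes*
$$Q\le c\,\kappa r\sqrt{\frac G{\alpha x}}\,\log n$$
*queries has error at least $\alpha rx^2/576$ with probability at least $0.9$.*

### 3.1 Step 1: An Eigenspace That Is Expensive to Find

Let $\gamma\in(0,1]$, and assume $N,1/\gamma\le d^{1/20}$. Define $\theta>1$ by $\theta+1/\theta=2+3.5\gamma$. Since $(\theta-1)^2=3.5\gamma\theta$, we have

$$\sqrt\gamma\le\theta-1\le5\sqrt\gamma.\tag{3.1}$$

Let $W$ be a $d\times d$ GOE matrix: it is symmetric, with independent $\mathcal N(0,1/d)$ entries above the diagonal and $\mathcal N(0,2/d)$ entries on it. Independently, let $U\in\mathbb R^{d\times N}$ have i.i.d. $\mathcal N(0,1/d)$ entries. Put
$$M=W+\theta UU^\top,$$
and let $E$ be the span of the top $N$ eigenvectors of $M$. Below, $o(1)$ tends to zero as $d\to\infty$, uniformly in all other parameters.

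**Lemma 3.2.** *With probability $1-o(1)$, we have $\|W\|_2\le2+\gamma$, the top $N$ eigenvalues of $M$ lie in $[2+3\gamma,2+4\gamma]$, and the others lie in $[-2-\gamma,2+\gamma]$.*

**Lemma 3.3.** *Consider a deterministic procedure that receives at most $d^{1/10}$ bits of advice depending arbitrarily on $M$, computes $T\le d^{1/20}$ adaptive products with $M$, and outputs at most $d^2$ unit vectors. With probability $1-o(1)$ there is a subspace $F\subseteq E$, determined by $(W,U)$, such that*
$$\dim F\le\frac{200\,T\sqrt\gamma}{\log d}\qquad\text{and}\qquad\|(P_E-P_F)w\|\le d^{-1/5}\ \text{ for every output }w.$$

Both lemmas are proved in Appendix A.

### 3.2 Step 2: Hiding the Minimizer

Choose $r$ of the $s_i$ that lie in $[x/2,x]$, and let $\omega\ge rx/2$ be their sum. Let $D$ be the diagonal matrix of the other $k-r$ values. Set

$$d=n-(k-r),\quad N=\Big\lfloor\frac{\kappa r}{72}\Big\rfloor,\quad L=\beta-\alpha,\quad\Delta=\alpha x,\quad\bar G=\frac G{12},\quad\gamma=\frac\Delta{\bar G},\quad\bar\lambda=2+\gamma.$$

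Then $\gamma\le1$, $N\ge\max\{r,\kappa r/144\}$, and, since $L\ge\beta/2$,

$$N\Delta\le L\omega/18.\tag{3.2}$$

For large enough $C$, we have $d\ge n/2$ and $N,1/\gamma,2Q,n^{1/25}\le d^{1/20}$. Moreover, $d$ exceeds any required absolute constant.

Draw $(W,U)$ conditioned on the event of Lemma 3.2. Then draw a positive semidefinite (PSD) matrix $H$ of rank $r$. Its non-zero eigenvalues are the $r$ chosen values, and the corresponding eigenvectors form a uniformly random orthonormal $r$-frame in $E$. Define
$$Y^*=\bar G(M-\bar\lambda I)P_E-\alpha H.$$
Lemma 3.2 and $0\preceq\alpha H\preceq\Delta P_E$ imply

$$\Delta P_E\preceq Y^*\preceq3\Delta P_E.\tag{3.3}$$

We use two convex sets that differ by one half-space constraint:

$$\mathcal Y_0=\{Y\in\mathbb R^{d\times d}:\|Y\|_2\le3\Delta,\ \|Y\|_*\le3N\Delta\},$$
$$\mathcal Y_1=\{Y\in\mathcal Y_0:\langle Y-Y^*,LH-Y^*\rangle\le0\}.$$

Both contain $Y^*$. For $j\in\{0,1\}$, let $\Pi_j$ be the Euclidean projection onto $\mathcal Y_j$, and let
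$$\psi_j(Z)=\max_{Y\in\mathcal Y_j}\Big\{\langle Y,Z\rangle-\frac1{2L}\|Y\|_F^2\Big\}.$$
This is the standard smoothing of a support function [12]. It is convex and $L$-smooth, and its gradient is the maximizer $\Pi_j(LZ)$. Writing $X_{22}$ for the bottom-right $d\times d$ block of $X$, define

$$f_j(X)=\frac\alpha2\|X-D\oplus0\|_F^2-\bar G\,\langle\bar\lambda I_{k-r}\oplus M,\ X\rangle+\psi_j(X_{22}).$$

The hard objective is $f_1$. The function $f_0$ is a decoy that does not depend on $H$.

**Lemma 3.4.** *We have $f_1\in\mathcal F(\alpha,\beta,G)$, and its minimizer over $\mathcal B$ is $X^*=D\oplus H$.*

*Proof.* The function is $\alpha$-strongly convex and $(\alpha+L)$-smooth. On $\mathcal B$, its gradient has spectral norm at most $2\alpha+6\bar G+3\Delta\le G$.

The constraint defining $\mathcal Y_1$ is exactly the optimality condition for $\Pi_1(LH)=Y^*$. Therefore
$$-\nabla f_1(X^*)=\bar G\,(\bar\lambda I\oplus M'),\qquad M'=M-(M-\bar\lambda I)P_E.$$
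The matrix $M'$ has norm $\bar\lambda$ and acts as $\bar\lambda I$ on $E$. Since $\operatorname{Tr}X^*=1$, we get
$$\langle-\nabla f_1(X^*),X^*\rangle=\bar G\bar\lambda=\|\nabla f_1(X^*)\|_2.$$
Hence $\langle\nabla f_1(X^*),X-X^*\rangle\ge0$ for all $X\in\mathcal B$. ∎

Write $Y(X)=\Pi_0(LX_{22})$. The algorithm can compute this matrix without any query. Call $X$ *blind* if

$$|\langle Y(X),H\rangle|\le\Delta\omega/4\qquad\text{and}\qquad|\langle Y(X),Y^*\rangle|\le N\Delta^2/4.$$

**Lemma 3.5.** *At a blind point $X$, the functions $f_0$ and $f_1$ have the same value and gradient. If also $X\in\mathcal B$, then $f_1(X)-f_1(X^*)\ge\alpha rx^2/576$.*

*Proof.* Let $Y=Y(X)$. By (3.2) and (3.3),
$$\langle Y,LH-Y^*\rangle\le\Big(\frac14+\frac1{72}\Big)L\Delta\omega<\frac{L\Delta\omega}2\le L\Delta\omega-9N\Delta^2\le\langle Y^*,LH-Y^*\rangle.$$
So the maximizer over $\mathcal Y_0$ belongs to $\mathcal Y_1$, which proves the first claim.

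Every convex $L$-smooth function $\psi$ satisfies
$$\psi(Z)\ge\psi(H)+\langle\nabla\psi(H),Z-H\rangle+\frac1{2L}\|\nabla\psi(Z)-\nabla\psi(H)\|_F^2.$$
Apply this to $\psi_1$, and use the convexity of the other terms of $f_1$ and the optimality of $X^*$. This gives
$$f_1(X)-f_1(X^*)\ge\frac{\|Y-Y^*\|_F^2}{2L}\ge\frac{\|Y^*\|_F^2-2\langle Y,Y^*\rangle}{2L}\ge\frac{N\Delta^2}{4L}\ge\frac{\alpha rx^2}{576}.\qquad∎$$

### 3.3 Step 3: All Queries Are Blind

*Proof of Theorem 3.1.* Fix the random seed of the algorithm, and run it on the decoy $f_0$. By Lemma 3.5, it suffices to show that with probability at least $0.9$ all query points and the output are blind. On that event the run on $f_1$ is identical, by induction on the queries, and its output has the claimed error.

Each query to $f_0$ can be simulated by two products with $M$. The encoded function values form an advice string of at most $d^{1/10}$ bits that depends only on $M$. Let the simulation output all left and right singular vectors of $Y(X)$, for each of the at most $Q+1$ query and output points $X$. With probability $1-o(1)$, Lemma 3.3 gives a subspace $F\subseteq E$ with
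$$\dim F\le400\,Q\sqrt\gamma/\log d\le N/500,$$
provided $c$ is small enough.

Let $Y=Y(X)$ for one of these points, and let $R=P_E-P_F$. Expanding $Y$ in its SVD shows that $\|RY\|_2$ and $\|YR\|_2$ are at most $\|Y\|_*d^{-1/5}\le3\Delta/100$. Also,
$$P_EYP_E=P_FYP_F+RYP_E+P_FYR.$$
Therefore every PSD matrix $Z$ with range in $E$ satisfies

$$|\langle Y,Z\rangle|\le3\Delta\Big(\operatorname{Tr}(P_FZ)+\frac1{50}\operatorname{Tr}Z\Big).\tag{3.4}$$

For $Z=Y^*$, (3.3) bounds the right side by $9N\Delta^2(\frac1{500}+\frac1{50})<N\Delta^2/4$.

Given $(W,U)$, the subspace $F$ is fixed and $H$ is uniformly rotated in $E$. Thus $\mathbb E\operatorname{Tr}(P_FH)=\omega\dim F/N\le\omega/500$. By Markov's inequality, $\operatorname{Tr}(P_FH)\le\omega/25$ with probability at least $0.95$. On this single event, (3.4) gives $|\langle Y,H\rangle|\le0.18\,\Delta\omega$ for all the points at once. So all of them are blind with probability at least $0.95-o(1)\ge0.9$. ∎

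## 4 A Matching Variant of `blockFW`

In this section $X^*$ may have any rank. Let $s_1\ge s_2\ge\cdots$ be its singular values, padded with zeros. Define

$$\tau(y)=\sum_{i:\,s_i<y}s_i,\qquad\Lambda(x)=x^{-1/2}+\sup_{y\ge x}\frac{\tau(y)}{y^{3/2}}.$$

By Fact 2.2, we need to find $V\in\mathcal B$ with $\Phi_A(V)$ nearly as large as $\Phi_A(X^*)$, given $A$ with $\|A\|_2\le\Gamma:=2G/\alpha$.

The idea is as follows. A shallow Krylov run computes an eigenvalue inaccurately only if the rest of its block has nearly the same value. In that case we can spread the weight of $V$ over the block. This reduces $\|V\|_F^2$, and the reduction pays for the inaccuracy on all large $s_i$. Only the small $s_i$ need a deeper run.

### 4.1 Solving the Subproblem

We work with the symmetric dilation $S=\begin{pmatrix}0&A\\A^\top&0\end{pmatrix}$, whose eigenvalues we denote by $\lambda_1\ge\lambda_2\ge\cdots$. One product with $S$ costs one query. By von Neumann's trace inequality,

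$$\Phi_A(X^*)\le\Psi^*:=\sum_i\big(\lambda_is_i-\tfrac12s_i^2\big).\tag{4.1}$$

**Fact 4.1.** *Let $z_i=(u_i,v_i)\in\mathbb R^{m+n}$ be orthonormal, let $\rho_i=z_i^\top Sz_i$, and let $w\ge0$ satisfy $\|w\|_1\le1$. Then $V=2\sum_iw_iu_iv_i^\top$ lies in $\mathcal B$, and $\Phi_A(V)\ge\sum_i(\rho_iw_i-\frac12w_i^2)$.*

*Proof.* Feasibility follows from $2\|u_i\|\|v_i\|\le1$, and $\langle A,V\rangle=\sum_i\rho_iw_i$ by definition. Let $Z=\sum_iw_iz_iz_i^\top$ and $J=I_m\oplus(-I_n)$. Then $\|w\|^2-\|V\|_F^2=\langle Z,JZJ\rangle\ge0$, because both matrices are PSD. ∎

Let $\mathsf{Krylov}(S',b,\delta)$ return the top $b$ Ritz pairs $(z_i,\rho_i)$ of $S'$ on the column span of $[\Omega,S'\Omega,\dots,S'^q\Omega]$, where $\Omega$ is a standard Gaussian matrix with $b$ columns. The next lemma specifies $q$. It is a form of the guarantees in [11], and Appendix B proves it for completeness.

**Lemma 4.2.** *Let $S'$ be symmetric of dimension $d'\ge b$, with $\|S'\|_2\le\Gamma$ and eigenvalues $\lambda'_1\ge\lambda'_2\ge\cdots$. Let $\delta,\xi,\zeta\in(0,1]$. For a suitable $q=O\big(\sqrt{\Gamma/\delta}\,\log\frac{d'\Gamma}{\delta\xi\zeta}\big)$, with probability at least $1-\zeta$, every $i\le b$ satisfies:*

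*(a) $\lambda'_i-\delta\le\rho_i\le\lambda'_i$;*

*(b) $\rho_i\ge\lambda'_i-\xi$ if $\lambda'_i\ge\lambda'_b+\delta$.*

---
**Algorithm 1** `Ladder`$(A,B)$, where $B$ is a power of two

---
1. Set $p\leftarrow0$. The vectors $z_1,\dots,z_p$ are called *locked*.
2. **For** $\ell=0,1,\dots,\log_2B$:
   1. Set $b\leftarrow B2^{-\ell}$ and $\delta\leftarrow4^{-\ell}$.
   2. Let $S'$ be the compression of $S$ to the orthogonal complement of $z_1,\dots,z_p$.
   3. Set $(z_i,\rho_i)_{i=p+1}^{p+b}\leftarrow\mathsf{Krylov}(S',b,\delta)$, in decreasing order of $\rho_i$.
   4. Set $\Psi_\ell\leftarrow\max\{\sum_{i\le p+b}(\rho_iw_i-\frac12w_i^2):w\ge0,\ \|w\|_1\le1\}$. Form $V_\ell$ from the maximizer as in Fact 4.1.
   5. Lock each new $z_i$ with $\rho_i\ge\rho_{p+b}+2\delta$, discard the other new vectors, and update $p$.
3. **Return** the $V_\ell$ with the largest $\Psi_\ell$.

---

Every level costs $\tilde O(B\sqrt\Gamma)$ queries, and $p+b<2B$ throughout. We may assume $m+n\ge2B$, since otherwise we can read $A$ entirely and maximize $\Phi_A$ exactly.

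**Lemma 4.3.** *Let $x\in(0,1]$ and $B\ge1024\Lambda(x)$. If every Krylov call satisfies (a) and (b), then the output $V$ of `Ladder` satisfies*
$$\Phi_A(V)\ge\Phi_A(X^*)-\xi-\tfrac12x\tau(x).$$

*Proof.* Consider one level, with $p$ vectors locked before it and $p'$ after it. Put
$$t=\rho_{p+b},\qquad\mu=\sum_{i>p}s_i,\qquad\mu'=\sum_{i>p'}s_i.$$
We claim that

$$\mu\le b\delta\quad\Longrightarrow\quad\Psi^*-\Psi_\ell\le\xi+4\delta\big(2\tau(16\delta)-\mu'\big).\tag{4.2}$$

Cauchy interlacing gives $\lambda'_j\ge\lambda_{p+j}$. If $z_{p+j}$ is newly locked, then (a) gives $\lambda'_j\ge t+2\delta\ge\lambda'_b+\delta$, so (b) applies to it. By induction over the levels,
$$\rho_i\ge\lambda_i-\xi\qquad\text{for all }i\le p'.$$
The last vector of a block is never locked, so $z_{p'+1}$ exists and $\rho_{p'+1}<t+2\delta$. By (a) and interlacing,
$$\lambda_i\le t+3\delta\qquad\text{for all }i>p'.$$

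Now take the feasible weights
$$w_i=s_i\mathbf 1[i\le p']+\frac{\mu'}b\mathbf 1[p<i\le p+b].$$
They satisfy
$$\sum_i\rho_iw_i\ge\sum_{i\le p'}\lambda_is_i-\xi+t\mu'\ge\sum_i\lambda_is_i-\xi-3\delta\mu',$$
$$\frac12\|w\|^2=\frac12\sum_{i\le p'}s_i^2+\frac{\mu'(\mu-\mu')}b+\frac{\mu'^2}{2b}\le\frac12\sum_{i\le p'}s_i^2+\delta\mu'.$$
Hence $\Psi^*-\Psi_\ell\le\xi+\sum_{i>p'}s_i(4\delta-s_i/2)$. The factor $4\delta-s_i/2$ is always at most $4\delta$, and it is at most $-4\delta$ when $s_i\ge16\delta$. This proves (4.2).

Let $\ell^*$ be the first level with $16\delta\le x$. It exists because $2^{\ell^*}<8/\sqrt x\le B$. If some level has $\Psi^*-\Psi_\ell\le\xi$, we are done by (4.1) and Fact 4.1.

Otherwise, we show by induction that $\mu\le b\delta=B8^{-\ell}$ at every level $\ell\le\ell^*$. This holds at level 0 because $\mu\le1$. If it holds at a level $\ell<\ell^*$, then (4.2) forces
$$\mu'<2\tau(16\delta)\le2\Lambda(x)(16\delta)^{3/2}=1024\Lambda(x)\,8^{-\ell-1}\le B8^{-\ell-1},$$
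which is the condition at the next level. Finally, (4.2) at level $\ell^*$ gives
$$\Psi^*-\Psi_{\ell^*}\le\xi+8\delta\,\tau(16\delta)\le\xi+\tfrac12x\tau(x).\qquad∎$$

### 4.2 The Algorithm and Its Complexity

**Theorem 4.4.** *Let $f\in\mathcal F(\alpha,\beta,G)$ and $0<\varepsilon\le\alpha$. Suppose $x\in(0,1]$ satisfies $\alpha x\tau(x)\le\varepsilon$, and let $B\ge1024\Lambda(x)$ be a power of two. With probability at least $0.9$, iteration (2.1) with $V_t=\mathtt{Ladder}(A_t,B)$ reaches error $\varepsilon$ using*
$$O\Big(\kappa\sqrt{G/\alpha}\cdot B\log B\cdot\log\frac{4G}\varepsilon\cdot\log\frac{(m+n)\kappa BG}\varepsilon\Big)$$
*queries.*

*Proof.* Run $\lceil\kappa\log(4G/\varepsilon)\rceil$ iterations with $\xi=\varepsilon/(4\alpha)$. Let $1/\zeta$ be ten times the total number of Krylov calls, so that all calls succeed with probability at least $0.9$. By Lemma 4.3, Fact 2.2 applies with $\alpha e=3\varepsilon/4$. The query count follows from Lemma 4.2. ∎

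*Remark* 4.5. The algorithm needs neither $k$ nor the spectrum, only a large enough $B$. Running it with $B=2,4,8,\dots$ and reporting the last completed run gives the same bound as an anytime guarantee. If $k$ is known, every block size can be capped at $128k$, because $2\tau(16\delta)\le128k\cdot(\delta/4)$ keeps the induction valid. Each update then has rank $O(k\log B)$.

## 5 Tight Complexity Bounds

The *complexity* of a subclass of $\mathcal F(\alpha,\beta,G)$ is the least number of queries with which some algorithm reaches error $\varepsilon$, with probability at least $0.9$, on every member. In this section $\kappa\ge72$ and $G\ge12\alpha$, and $m=n$ is at least a fixed polynomial in $k$, $\kappa$ and $G/\varepsilon$.

**Corollary 5.1.** *Let $s_1\ge\dots\ge s_k>0$ have sum 1, and let $\varepsilon\le\alpha s_k^2/600$. The class of objectives whose minimizer has these non-zero singular values has complexity (1.3).*

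*Proof.* For the upper bound, take $x=s_k$. Then $\tau(x)=0$. Since $s_iy^{-3/2}\le s_i^{-1/2}$ when $s_i<y$, we have $\Lambda(x)\le2\sum_is_i^{-1/2}$.

For the lower bound, the values above $k^2s_k$ contribute at most $s_k^{-1/2}$ to $\sum_is_i^{-1/2}$. The remaining values therefore contribute at least half of the sum. They are covered by $O(\log2k)$ intervals $[x/2,x]$ with $s_k\le x\le1$. One of these intervals contains $r$ values, where
$$\frac r{\sqrt x}=\Omega\Big(\frac1{\log2k}\sum_is_i^{-1/2}\Big).$$
Apply Theorem 3.1 to it. ∎

**Corollary 5.2.** *Let $k\ge2$, $0\le\sigma\le1/k$ and $\varepsilon\le\alpha/1200$. The class of objectives with $\operatorname{rank}(X^*)\le k$ and $\sigma_{\min}\ge\sigma$ has complexity*
$$\tilde\Theta\Big(\kappa\sqrt{G/\alpha}\cdot\min\Big\{\Big(\frac\alpha\varepsilon\Big)^{3/2},\ k^{5/4}\Big(\frac\alpha\varepsilon\Big)^{1/4},\ \frac k{\sqrt\sigma}\Big\}\Big).$$

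*Proof.* Since $\tau(y)\le\min\{1,ky\}$, we have $\Lambda(x)\le2\min\{x^{-3/2},kx^{-1/2}\}$. The three upper bounds follow from Theorem 4.4 with $x=\varepsilon/\alpha$, with $x=\sqrt{\varepsilon/(\alpha k)}$, and, when $\sigma>0$, with $x=\sigma$.

For the lower bound, let $e=1200\varepsilon/\alpha\le1$. We consider two cases.

- **Case 1:** $e\le1/k$. Let $x=\max\{\sigma,\sqrt{e/k}\}\le1/k$. Take $r=k-1$ singular values equal to $x$, and one equal to $1-rx\ge x$. Then $r/\sqrt x=\Omega(\min\{k/\sqrt\sigma,\ k^{5/4}e^{-1/4}\})$.
- **Case 2:** $e>1/k$. Take $r=\lfloor1/e\rfloor\le k$ singular values equal to $x=1/r\ge\sigma$. Then $r/\sqrt x=\Omega(e^{-3/2})$.

In both cases $rx^2\ge e/2$, so the error in Theorem 3.1 exceeds $\varepsilon$. ∎

## 6 Conclusion

Measured in gradient–vector products, the outer loop of `blockFW` is optimal up to logarithmic factors, once its subproblem is solved by `Ladder`. The bound (1.2) improves from $k\kappa^2/\sigma_{\min}$ to $\kappa\sum_is_i^{-1/2}$, in units of $\sqrt{G/\alpha}$. Its gap-free rate improves from $\varepsilon^{-1/2}$ to $\varepsilon^{-1/4}$. Neither can be improved by more than logarithmic factors.

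We leave open the exact logarithmic factors, the complexity in low dimension, and whether the lower bound persists when function values have infinite precision.

## References

[1] Z. Allen-Zhu, E. Hazan, W. Hu, Y. Li. Linear convergence of a Frank-Wolfe type algorithm over trace-norm balls. NeurIPS 2017.

[2] Z. Allen-Zhu, Y. Li. LazySVD: Even faster SVD decomposition yet without agonizing pain. NeurIPS 2016.

[3] A. Bakshi, K. Clarkson, D. Woodruff. Low-rank approximation with $1/\epsilon^{1/3}$ matrix-vector products. arXiv:2202.05120.

[4] A. Bakshi, S. Narayanan. Krylov methods are (nearly) optimal for low-rank approximation. arXiv:2304.03191.

[5] L. Ding, Y. Fei, Q. Xu, C. Yang. Spectral Frank-Wolfe algorithm: Strict complementarity and linear convergence. arXiv:2006.01719.

[6] L. Erdős, H.-T. Yau, J. Yin. Rigidity of eigenvalues of generalized Wigner matrices. Advances in Mathematics, 2012.

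[7] D. Garber. Faster projection-free convex optimization over the spectrahedron. NeurIPS 2016.

[8] D. Garber. Linear convergence of a Frank-Wolfe-type method over the spectrahedron without strict complementarity. arXiv:2608.09569.

[9] D. Garber. Complexities of weak proximal oracle methods for composite convex optimization. arXiv:2609.24423.

[10] M. Jaggi. Revisiting Frank-Wolfe: Projection-free sparse convex optimization. ICML 2013.

[11] C. Musco, C. Musco. Randomized block Krylov methods for stronger and faster approximate singular value decomposition. NeurIPS 2015.

[12] Y. Nesterov. Smooth minimization of non-smooth functions. Mathematical Programming, 2005.

[13] M. Simchowitz, A. El Alaoui, B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. arXiv:1804.01221.

[14] H. Zhang et al. Matrix-vector complexity of low-rank approximation. arXiv:2609.35840.

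# Appendix

## A Missing Proofs for Section 3

*Proof of Lemma 3.2.* We use the following consequence of eigenvalue rigidity [6]. With probability $1-o(1)$, for all $j$, the $j$-th smallest eigenvalue of $W$ is within $d^{-1/2}$ of the $j/d$-quantile of the semicircle law $\mu_{\rm sc}$ on $[-2,2]$. In particular, $\|W\|_2\le2+\gamma$. The claim on the lower $d-N$ eigenvalues of $M$ then follows by interlacing.

Let $\mathsf m(z)=\int(z-y)^{-1}d\mu_{\rm sc}(y)$. This function satisfies $\mathsf m(\theta+1/\theta)=1/\theta$, and $\mathsf m'\le-1/64$ on $(2,6]$. Thus
$$\mathsf m(2+3\gamma)\ge\frac1\theta+\frac\gamma{128},\qquad\mathsf m(2+4\gamma)\le\frac1\theta-\frac\gamma{128}.$$

For $z\in\{2+3\gamma,2+4\gamma\}$, put $R=(zI-W)^{-1}$, so that $0\prec R\preceq I/\gamma$. Rigidity gives $\frac1d\operatorname{Tr}R=\mathsf m(z)+O(d^{-1/2}\gamma^{-2})$. Given $W$, the matrix $U^\top RU$ has mean $(\frac1d\operatorname{Tr}R)I$, and each entry has variance at most $2/(d\gamma^2)$. By Markov's inequality, with probability $1-o(1)$,
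$$\|U^\top RU-\mathsf m(z)I\|_2\le d^{-1/4}<\gamma/128.$$

So $\theta U^\top RU\succ I$ at $z=2+3\gamma$, and $\theta U^\top RU\prec I$ at $z=2+4\gamma$. Now use
$$R^{1/2}(zI-M)R^{1/2}=I-\theta R^{1/2}UU^\top R^{1/2}.$$
This shows that $zI-M$ has $N$ negative eigenvalues at the first point, and is positive definite at the second. ∎

*Proof of Lemma 3.3.* First fix the advice string. Call an event *overwhelming* if it fails with probability $\exp(-\Omega(d^{1/5}))$. By Gram–Schmidt, we may assume that the queried vectors $v_1,\dots,v_T$ are orthonormal. Let $P_t$ project onto the orthogonal complement of $v_1,\dots,v_t$, and set
$$a_t=U^\top v_t,\qquad g_t=P_tWv_t,\qquad\Sigma_t=I+\theta^2\sum_{i\le t}a_ia_i^\top.$$
Let $\mathcal H_t$ be the history $(a_i,Mv_i)_{i\le t}$. It includes the vectors $a_i$, which the procedure does not see. This enlargement makes the posterior of $U$ exactly Gaussian.

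**Step 1: The posterior.** Given $U$ and $\mathcal H_{t-1}$, the compression of $W$ to the range of $P_{t-1}$ is a GOE matrix with the original entry variances. This follows by induction, from the orthogonal invariance of the GOE and the independence of its entries. Consequently, $Mv_t$ splits into three parts:

- Its components along $v_1,\dots,v_{t-1}$ are already known, by symmetry of $M$.
- Its component along $v_t$ is $\theta\|a_t\|^2$ plus independent noise.
- The rest is $P_tMv_t=\theta P_tUa_t+g_t$, where $g_t\sim\mathcal N(0,P_t/d)$ given $U$ and $\mathcal H_{t-1}$.

It follows that the density of $P_tU$ given $\mathcal H_t$ is proportional to
$$\exp\Big(-\frac d2\|P_tU\|_F^2-\frac d2\sum_{i\le t}\|P_tMv_i-\theta P_tUa_i\|^2\Big).$$
Indeed, this expression factors over the rows in any orthonormal basis of the range of $P_t$. Revealing $a_{t+1}$ removes the row along $v_{t+1}$, and revealing $Mv_{t+1}$ contributes the next factor.

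Let $w$ be an $\mathcal H_t$-measurable vector in the range of $P_t$, with $\|w\|\le1$. Completing the square shows that, given $\mathcal H_t$,
$$\nu:=\Sigma_tU^\top w-\theta\sum_{i\le t}\langle w,Mv_i\rangle a_i\ \sim\ \mathcal N\big(0,\|w\|^2\Sigma_t/d\big).$$
Substituting $\langle w,Mv_i\rangle=\langle w,g_i\rangle+\theta\langle U^\top w,a_i\rangle$ gives

$$U^\top w=\theta\sum_{i\le t}\langle w,g_i\rangle a_i+\nu.\tag{A.1}$$

With overwhelming probability $\|U\|_2\le2$, and then $\|\Sigma_t\|_2\le145$. The latter event is $\mathcal H_t$-measurable, and $N\le d^{1/20}$. Gaussian concentration therefore gives $\|\nu\|\le d^{-2/5}$ with overwhelming probability. By a union bound, this holds simultaneously for each query $w=v_{t+1}$, and for $P_Tw$ with $w$ any output.

**Step 2: Few directions of $U$ are found.** Let $V=[v_1,\dots,v_T]$ and $Z=[g_1,\dots,g_T]$. By the conditional law of the $g_t$, with overwhelming probability $\|g_t\|^2\le1+d^{-2/5}$ and $|\langle g_i,g_t\rangle|\le d^{-2/5}$ for all $i<t$. Together with (3.1), this gives $\|Z\|_2^2\le1+Td^{-2/5}\le\theta^2$.

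Hence $K=V^\top Z/\theta$ has norm at most 1. It is strictly lower triangular, because $g_i\perp v_t$ for $t\le i$. With $A=V^\top U$ and $\phi=\theta^2$, equation (A.1) for the queries reads
$$(I-\phi K)A=\Xi,\qquad\|\Xi\|_2\le\sqrt T\,d^{-2/5}.$$

For every vector $y$,
$$\|(\phi I-K)y\|^2-\|(I-\phi K)y\|^2=(\phi^2-1)\big(\|y\|^2-\|Ky\|^2\big)\ge0.$$
So $R=(I-\phi K)(\phi I-K)^{-1}$ has norm at most 1. By triangularity, $\det R=\phi^{-T}$. If $j$ is the number of singular values of $R$ below $d^{-1/10}$, then $\phi^{-T}\le d^{-j/10}$. By (3.1),
$$j\le\frac{20\,T\log\theta}{\log d}\le\frac{100\,T\sqrt\gamma}{\log d}.$$

We have $A=R^{-1}(\phi I-K)^{-1}\Xi$ and $\|(\phi I-K)^{-1}\|_2\le1/(\phi-1)\le\gamma^{-1/2}$. Therefore all but $j$ singular values of $A$ are at most
$$d^{1/10}\,\gamma^{-1/2}\,\sqrt T\,d^{-2/5}\le d^{-1/4}.$$
Let $F_0\subseteq\mathbb R^N$ be spanned by the right singular vectors of $A$ with larger singular values. Then $\dim F_0\le j$.

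For an output $w$, applying (A.1) to $P_Tw$ gives
$$U^\top w=A^\top\big(V^\top w+\theta Z^\top P_Tw\big)+\nu.$$
The vector in parentheses has norm at most $1+\theta^2\le37$. So

$$\operatorname{dist}(U^\top w,F_0)\le38\,d^{-1/4}.\tag{A.2}$$

There are $\exp(O(d^{1/10}))$ advice strings. With probability $1-o(1)$, these conclusions hold for all of them, each with its own $F_0$. In particular, they hold for the actual advice.

**Step 3: From $U$ to $E$.** The joint density of $(M,U)$ is proportional to
$$\exp\Big(-\frac d2\|U\|_F^2-\frac d4\|M-\theta UU^\top\|_F^2\Big).$$
The reflection $J=I-2P_E$ depends only on $M$ and commutes with it. Hence $(M,JU)$ has the same law as $(M,U)$. The outputs depend only on $M$. So with probability $1-o(1)$, (A.2) also holds with $JU$ in place of $U$, for a subspace $F_0'$ obeying the same dimension bound. Since $U-JU=2P_EU$, we obtain
$$\operatorname{dist}(U^\top P_Ew,\ F_0+F_0')\le38\,d^{-1/4}.$$

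On the event of Lemma 3.2, each unit vector $e\in E$ satisfies
$$\theta\|U^\top e\|^2=e^\top Me-e^\top We\ge2\gamma.$$
Thus $U^\top:E\to\mathbb R^N$ is a bijection whose inverse has norm at most $\sqrt{3/\gamma}$. Let $F\subseteq E$ be the preimage of $F_0+F_0'$. It obeys the claimed dimension bound, and for large $d$,
$$\|(P_E-P_F)w\|=\operatorname{dist}(P_Ew,F)\le38\sqrt{3/\gamma}\;d^{-1/4}\le d^{-1/5}.\qquad∎$$

## B Missing Proofs for Section 4

*Proof of Lemma 4.2.* The bound $\rho_i\le\lambda_i'$ is Cauchy interlacing.

Work in an eigenbasis of $S'$. Let $\Omega_1$ be the first $b$ rows of $\Omega$, let $\Omega_2$ be the rest, and put $F=\Omega_2\Omega_1^{-1}$. The standard estimate $\Pr[\|\Omega_1^{-1}\|_2\ge\sqrt b/t]=O(t)$, together with Markov's inequality for $\|\Omega_2\|_F$, gives $\|F\|_2\le\operatorname{poly}(d'/\zeta)$ with probability at least $1-\zeta$. The range of $\Omega$ contains $(y,Fy)$ for every $y\in\mathbb R^b$.

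Fix $i\le b$, and let $c=\lambda'_i-\delta/2$. Let $\pi(\lambda)=T_q(1+(\lambda-c)/\Gamma)$, where $T_q$ is the Chebyshev polynomial of degree $q$. Then $|\pi|\le1$ at all eigenvalues that are at most $c$. At $\lambda'_1,\dots,\lambda'_i$, we have
$$\pi\ge K:=\tfrac12\big(1+\sqrt{\delta/\Gamma}\big)^q.$$
For a suitable $q$ of the stated order, $\eta:=2\Gamma\|F\|_2^2/K^2\le\min\{\xi,\delta/2\}$.

Consider the vectors $z=\pi(S')(y,Fy)$ with $y$ supported on the first $i$ coordinates. They form an $i$-dimensional subspace of the Krylov space. Each satisfies $\|z\|\ge K\|y\|$, and its part on eigenvalues at most $c$ has norm at most $\|F\|_2\|y\|$. Its Rayleigh quotient is therefore at least $c-\eta\ge\lambda'_i-\delta$. The Courant–Fischer theorem gives (a).

If $\lambda'_i\ge\lambda'_b+\delta$, every eigenvalue of index greater than $b$ is at most $c$. The remaining part of $z$ is then supported on the first $i$ coordinates. So its Rayleigh quotient is at least $\lambda'_i-\eta$, which gives (b). ∎
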